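\documentclass[letterpaper,10pt,conference,twocolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}

\DeclareMathOperator{\proj}{\mathbf{Proj}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\uu}{{\bm{u}}}
\newcommand{\aim}{{\bm{a}}}
\newcommand{\CC}{{\bm{C}}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{\textbf{Optimal Strategies for Guarding a Convex Target Set\\ from a Slower Evader: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Isaacs' game in which a pursuer guards a convex target set from a slower evader, with simple motion and point capture. For a smooth compact convex target in the plane, Lee and Bakolas found the barrier surface, as well as the value functions and optimal state feedback strategies of the capture game and the attack game. We give a short, self-contained proof of their solution. One quadratic identity yields the barrier, the derivative of the capture value and the uniqueness of the attack point. One signed value function then settles the game of kind and both games of degree together. The proof applies to every nonempty closed convex target in $\bR^n$, and it shows that either player's strategy ends the game in finite time whatever the opponent does.
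\end{abstract}

\section{Introduction}

Guarding a target is one of the basic examples in Isaacs' theory of differential games \cite{isaacs}. An evader tries to reach a target set, and a pursuer tries to catch her first. The game of kind asks who wins. The games of degree ask by how much: how far from the target the capture takes place, or how far from the evader the pursuer is when she arrives. For players with simple motion, Isaacs' geometric method directs both of them to the point that is best for the evader among those she can reach first.

This method has been justified in several settings. In \cite{garcia}, Garcia et al.\ treat a circular boundary. In \cite[Props.~3--5]{lee}, Lee and Bakolas solve the game of kind and both games of degree for a slower evader and a smooth compact convex planar target, and in \cite{lee2} they pass to closed convex targets in $\bR^n$. In \cite{fu}, Fu and Liu verify the Hamilton-Jacobi-Isaacs (HJI) equation for several faster defenders. In \cite{yan21}, Yan et al.\ show that the geometric method keeps the evader's dominant region from approaching a convex target.

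Direct arguments are also available for other strategies. In \cite{dorothy}, Dorothy et al.\ use a Lyapunov function to force capture in any prescribed neighborhood of the initial Apollonius disk, which gives the capture value up to an arbitrarily small error. In \cite{zhao}, Zhao and Ji obtain the exact value for pursuers who observe the evader's current input. In \cite{ivanov}, Ivanov and Koshkin prove geometrically that a sampled form of Isaacs' method is optimal when the capture radii are positive. The last two works count endless play as a win for the pursuers, and their payoff, the closest approach to the target, does not distinguish one attack from another.

The closest proofs of the whole solution are therefore those of \cite{lee,lee2}. They deduce from Pontryagin's principle that optimal paths are straight, solve the game of kind geometrically, and then check the HJI equation in each game of degree by computing the gradient and the strategies explicitly and multiplying out. They also leave some steps open. The uniqueness of the attack point is attributed to convexity although the objective is not convex, that point is held fixed under differentiation without justification, and termination against a deviating opponent is not addressed.

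The contribution of this paper is a simpler proof of \cite[Props.~3--5]{lee} that includes these steps. It assumes only simple motion, point capture, a slower evader and a nonempty closed convex target in $\bR^n$. There are two simplifications. First, differentiating the equation of the Apollonius circle at the capture point gives the HJI equation at once, so the derivatives of its center and radius are never computed. Second, the two values are joined into one signed function, whose monotonicity solves all three games. No costates, Lagrange multipliers or viscosity solutions are needed, and the game of kind needs no argument of its own. The same function proves termination. Two ingredients are borrowed, and both are proved below. One is Danskin's envelope argument \cite{danskin}, which \cite{lee2} applies to the capture game. The other is the strict convexity of dominant regions bounded by Cartesian ovals \cite[Lemma~3.1]{yan19}, \cite[Lemma~3.5]{ivanov}, obtained by squaring as in \cite[Lemma~1]{zhao}.

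The paper is laid out as follows. Section~\ref{sec:problem} describes the game. Section~\ref{sec:kind} introduces the barrier function. Section~\ref{sec:degree} derives the strategies and proves that they solve all three games, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

The target set $\Omega\subset\bR^n$ is nonempty, closed and convex. The setting of \cite{lee} is the case in which $n=2$ and $\Omega=\{h\le0\}$ is compact, with $h$ smooth and convex. After a change of time scale, the positions of the pursuer and the evader obey
\begin{equation}\label{eq:dyn}
\dot\x_P=\uu_P,\qquad \dot\x_E=\gamma\uu_E,\qquad 0<\gamma<1,
\end{equation}
where the inputs are unit vectors that depend measurably on time. The pursuer may pass through $\Omega$. We write
\[
\mbx=(\x_P,\x_E),\quad r=\|\x_E-\x_P\|,\quad d(\z)=\mathrm{dist}(\z,\Omega).
\]
Recall that $d$ is convex and $1$-Lipschitz. Outside $\Omega$ it is $C^1$, with the unit gradient $\nabla d(\z)=(\z-\proj_\Omega(\z))/d(\z)$, where $\proj_\Omega(\z)$ is the unique point of $\Omega$ nearest to $\z$.

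A \emph{play} is a solution of \eqref{eq:dyn} that starts at a state $\mbx_0$ in the open set of nonterminal states
\[
\cS=\{\mbx:\ \x_E\notin\Omega,\ r>0\}
\]
and stops at the first time $t_f\le\infty$ at which it leaves $\cS$. If $t_f<\infty$, there are two outcomes.
\begin{itemize}
\item \emph{Capture:} $\x_P=\x_E\notin\Omega$. The pursuer wins. The payoff is $J_c=d(\x_E(t_f))$, which he maximizes and the evader minimizes.
\item \emph{Attack:} $\x_E\in\Omega$. The evader wins. The payoff is $J_a=r(t_f)$, which she maximizes and the pursuer minimizes.
\end{itemize}
Each player prefers any win to any loss. A player \emph{follows} a state feedback strategy $\uu^\star$ if the corresponding input equals $\uu^\star(\mbx(t))$ for almost every $t<t_f$. The guarantees below hold in every such play, however the opponent's input is generated. A dot over a function of the state denotes its derivative along \eqref{eq:dyn}.

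\section{The Game of Kind}\label{sec:kind}

In this section, we describe the two winning sets in two equivalent ways. That each player does win in his or her set will be part of Proposition~\ref{prop:main}.

\begin{definition}[Apollonius Circle]
The Apollonius circle (or sphere) of a state $\mbx$ has center and radius
\[
\CC=\frac{\x_E-\gamma^2\x_P}{1-\gamma^2},\qquad R=\frac{\gamma r}{1-\gamma^2}.
\]
\end{definition}

The following is checked by expanding the squares.

\begin{fact}\label{fact:apol}
We have $\|\x_E-\CC\|=\gamma R$ and, for all $\z$ and $\mbx$,
\begin{multline}\label{eq:id}
\|\z-\x_E\|^2-\gamma^2\|\z-\x_P\|^2\\
=(1-\gamma^2)\big(\|\z-\CC\|^2-R^2\big).
\end{multline}
\end{fact}

The evader's lead in a race to the point $\z$ is
\[
g(\z,\mbx)=\|\z-\x_P\|-\tfrac1\gamma\|\z-\x_E\|.
\]
The barrier function of \cite{lee} and the largest lead on the target are, respectively,
\[
B(\mbx)=d(\CC)-R,\qquad M(\mbx)=\max_{\z\in\Omega}g(\z,\mbx).
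\]
The barrier surface $\{B=0\}$ splits $\cS$ into
\[
\cR_c=\{\mbx\in\cS:B>0\},\quad \cR_a=\{\mbx\in\cS:B\le0\}.
\]

\begin{proposition}\label{prop:sign}
The maximum defining $M$ is attained. The functions $B$ and $M$ are Lipschitz on $\bR^{2n}$, and $\operatorname{sign}M=-\operatorname{sign}B$. At capture $B=J_c$, and at attack $M=J_a$.
\end{proposition}
\begin{proof}
The triangle inequality gives
\begin{equation}\label{eq:coercive}
g(\z,\mbx)\le r-\big(\tfrac1\gamma-1\big)\|\z-\x_E\|,
\end{equation}
with equality at $\z=\x_E$. So the maximum is attained, and it equals $r$ if $\x_E\in\Omega$. At capture, $\CC=\x_E$ and $R=0$. The maps $d$, $\CC$, $R$ are Lipschitz, and so is $g(\z,\cdot)$, uniformly in $\z$. Finally, by \eqref{eq:id}, $g(\z,\mbx)$ and $R-\|\z-\CC\|$ have the same sign. Hence so do their maxima over $\Omega$, which are $M$ and $-B$.
\end{proof}

\section{The Games of Degree}\label{sec:degree}

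In both games, the strategies of \cite{lee} steer the players toward a common aim point $\aim=\aim(\mbx)$:
\begin{equation}\label{eq:strat}
\uu_P^\star=\frac{\aim-\x_P}{\|\aim-\x_P\|},\qquad
\uu_E^\star=\frac{\aim-\x_E}{\|\aim-\x_E\|}.
\end{equation}
We show that $B$ in $\cR_c$ and $-M$ in $\cR_a$ change at a rate that is a positive multiple of
\[
\Delta=\uu_P^\star\cdot\uu_P-\uu_E^\star\cdot\uu_E .
\]
Observe that $\Delta\ge0$ if $\uu_P=\uu_P^\star$, and $\Delta\le0$ if $\uu_E=\uu_E^\star$.

\subsection{Capture Game of Degree}

In $\cR_c$ we have $d(\CC)>R>0$, and the aim point is the capture point
\begin{equation}\label{eq:xstar}
\x^\star=\CC-R\,\nabla d(\CC).
\end{equation}
It lies on the Apollonius circle, so Fact~\ref{fact:apol} gives
\begin{equation}\label{eq:ratio}
\gamma\|\x^\star-\x_P\|=\|\x^\star-\x_E\|>0 .
\end{equation}

\begin{proposition}\label{prop:cap}
On $\cR_c$, the function $B$ is continuously differentiable, and for all inputs
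\begin{equation}\label{eq:Bdot}
r\dot B=\|\x^\star-\x_E\|\,\Delta .
\end{equation}
\end{proposition}
\begin{proof}
Since $\CC\notin\Omega$ and $r>0$, $B$ is $C^1$, with $\dot B=\nabla d(\CC)\cdot\dot\CC-\dot R$. Differentiate \eqref{eq:id} with $\z$ fixed:
\begin{multline*}
\gamma^2(\z-\x_P)\cdot\uu_P-\gamma(\z-\x_E)\cdot\uu_E\\
=(1-\gamma^2)\big((\CC-\z)\cdot\dot\CC-R\dot R\big).
\end{multline*}
Now put $\z=\x^\star$. By \eqref{eq:ratio}, the left side is $\gamma\|\x^\star-\x_E\|\Delta$. By \eqref{eq:xstar}, the right side is $(1-\gamma^2)R\dot B=\gamma r\dot B$.
\end{proof}

\subsection{Attack Game of Degree}

In $\cR_a$, the aim point is the attack point $\x^\dagger$ given by the next proposition.

\begin{proposition}\label{prop:att}
For $\mbx\in\cR_a$, the function $g(\cdot,\mbx)$ has a unique maximizer $\x^\dagger$ over $\Omega$. This point depends continuously on $\mbx\in\cR_a$, and
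\begin{equation}\label{eq:feas}
\x^\dagger\in\partial\Omega,\qquad 0<\|\x^\dagger-\x_E\|\le\gamma\|\x^\dagger-\x_P\|.
\end{equation}
The function $M$ is differentiable at every point of $\cR_a$, barrier points included, and its gradient $(-\uu_P^\star,\uu_E^\star/\gamma)$ is continuous on $\cR_a$. Thus, for all inputs,
\begin{equation}\label{eq:Mdot}
\dot M=-\Delta .
\end{equation}
\end{proposition}
\begin{proof}
Here $M=M(\mbx)\ge0$. The function
\[
Q(\z)=\big(\|\z-\x_E\|+\gamma M\big)^2-\gamma^2\|\z-\x_P\|^2
\]
has the sign of $M-g(\z,\mbx)$, so its minimizers over $\Omega$ are the maximizers of $g$. By \eqref{eq:id}, $Q$ differs by a constant from $(1-\gamma^2)\|\z-\CC\|^2+2\gamma M\|\z-\x_E\|$, which is strictly convex. This proves uniqueness. The point $\x^\dagger$ is not interior to $\Omega$, because moving $\z$ toward $\x_E$ increases $g$. The rest of \eqref{eq:feas} follows from $\x_E\notin\Omega$ and $M\ge0$.

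Let $\mbx_k\to\mbx$ in $\bR^{2n}$, and let $\z_k$ maximize $g(\cdot,\mbx_k)$ over $\Omega$. Since $M(\mbx_k)\to M(\mbx)$, the $\z_k$ are bounded by \eqref{eq:coercive}, and each of their limit points maximizes $g(\cdot,\mbx)$. So $\z_k\to\x^\dagger$, which proves continuity. Moreover,
\begin{multline*}
g(\x^\dagger,\mbx_k)-g(\x^\dagger,\mbx)\le M(\mbx_k)-M(\mbx)\\
\le g(\z_k,\mbx_k)-g(\z_k,\mbx).
\end{multline*}
By \eqref{eq:feas}, $g$ is $C^1$ near $(\x^\dagger,\mbx)$, so both bounds equal $\nabla_\mbx g(\x^\dagger,\mbx)\cdot(\mbx_k-\mbx)+o(\|\mbx_k-\mbx\|)$. Hence $\nabla M(\mbx)=\nabla_\mbx g(\x^\dagger,\mbx)=(-\uu_P^\star,\uu_E^\star/\gamma)$.
\end{proof}

\begin{remark}
In \cite[Prop.~5]{lee}, the attack point is defined by minimizing $-g$ subject to $h(\z)=0$ and $\|\z-\x_E\|\le\gamma\|\z-\x_P\|$. This feasible set lies in $\Omega$ and, by \eqref{eq:feas}, contains $\x^\dagger$. So $\x^\dagger$ is also the unique global minimizer of that problem.
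\end{remark}

\begin{remark}
As a function of the inputs, $\Delta$ has the unique saddle point $(\uu_P^\star,\uu_E^\star)$, where it vanishes. Thus \eqref{eq:Bdot} and \eqref{eq:Mdot} contain the two HJI equations and show that there is no dispersal surface.
\end{remark}

\begin{remark}
The strategies \eqref{eq:strat} are continuous on all of $\cS$. Indeed, \eqref{eq:xstar} is continuous on $\cS\cap\{B\ge0\}$, and where $B=0$, both $\x^\star$ and $\x^\dagger$ equal $\proj_\Omega(\CC)$, the only point of $\Omega$ within distance $R$ of $\CC$. By Carath\'eodory's theorem, a differential equation whose right side is bounded, measurable in $t$ and continuous in $\mbx\in\cS$ has a solution up to its exit from $\cS$. So each strategy produces a play against every measurable input and every continuous feedback of the opponent. Uniqueness of that play is not needed.
\end{remark}

\subsection{Saddle Point of Both Games}

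Let $\lambda=\gamma/(1-\gamma)$ and $\kappa=(1-\gamma)/(1+\gamma)$. Define a signed value on $\bR^{2n}$ and a positive weight on $\cS$ by
\begin{gather*}
V=\max(B,0)-\lambda\max(M,0),\\
w=\|\x^\star-\x_E\|/r\ \text{ in }\cR_c,\qquad w=\lambda\ \text{ in }\cR_a .
\end{gather*}
By Proposition~\ref{prop:sign}, $V$ is Lipschitz, equals $B$ in $\cR_c$ and $-\lambda M$ in $\cR_a$, and has the terminal values
\begin{equation}\label{eq:terminal}
V=\begin{cases}J_c>0&\text{at capture},\\ -\lambda J_a\le0&\text{at attack}.\end{cases}
\end{equation}
The factor $\lambda$ is chosen so that the same estimates hold on both sides of the barrier.

\begin{proposition}\label{prop:V}
In every play, $\dot V=w\Delta$ for almost every $t<t_f$. Moreover, throughout $\cS$ we have $V\le d(\x_E)$, $w\le\lambda$ and
\begin{equation}\label{eq:progress}
w\,\nabla d(\x_E)\cdot\uu_E^\star\le-\frac{\gamma}{1+\gamma}.
\end{equation}
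\end{proposition}
\begin{proof}
Off the barrier, $\dot V=w\Delta$ is \eqref{eq:Bdot} or \eqref{eq:Mdot}. On the barrier, $V=M=0$. A Lipschitz function of time has derivative zero almost everywhere on its zero set, so $\dot V=0=-\lambda\dot M=w\Delta$ at almost all such times as well.

For the estimates, the convexity of $d$ gives
\begin{equation}\label{eq:convex}
\nabla d(\x_E)\cdot(\aim-\x_E)\le d(\aim)-d(\x_E).
\end{equation}
In $\cR_c$, we have $d(\x^\star)\le\|\x^\star-\proj_\Omega(\CC)\|=B$, while $\|\x_E-\CC\|=\gamma R$ gives $d(\x_E)\ge B+(1-\gamma)R$ and $w\le(1+\gamma)R/r=\lambda$. So the right side of \eqref{eq:convex} is at most $-(1-\gamma)R$, and division by $r$ yields \eqref{eq:progress}.

In $\cR_a$, we have $V\le0$. Let $\ell=\|\x^\dagger-\x_E\|$ and $\y=\proj_\Omega(\x_E)$. From $g(\y,\mbx)\le g(\x^\dagger,\mbx)$ we get
\[
\ell-d(\x_E)\le\gamma\|\x^\dagger-\y\|\le\gamma\big(\ell+d(\x_E)\big),
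\]
that is, $d(\x_E)\ge\kappa\ell$. So the right side of \eqref{eq:convex} is at most $-\kappa\ell$, and multiplication by $\lambda/\ell$ yields \eqref{eq:progress}.
\end{proof}

We now reach the main result. Together with the differentiability and uniqueness proved above, it contains Propositions 3, 4 and 5 of \cite{lee}.

\begin{proposition}[Solution of the Game]\label{prop:main}
Let $\Omega\subset\bR^n$ be nonempty, closed and convex, let $0<\gamma<1$, and let $\mbx_0\in\cS$. Every play in which at least one player follows \eqref{eq:strat} ends in finite time, and the following hold.
\begin{enumerate}
\item Let $\mbx_0\in\cR_c$. If the pursuer follows $\uu_P^\star$, the outcome is capture with $J_c\ge B(\mbx_0)$. If the evader follows $\uu_E^\star$, it is either attack, or capture with $J_c\le B(\mbx_0)$.
\item Let $\mbx_0\in\cR_a$. If the evader follows $\uu_E^\star$, the outcome is attack with $J_a\ge M(\mbx_0)$. If the pursuer follows $\uu_P^\star$, it is either capture, or attack with $J_a\le M(\mbx_0)$.
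\end{enumerate}
Thus $\cR_c$ and $\cR_a$ are the winning sets of the pursuer and the evader, \eqref{eq:strat} is a saddle point of both games of degree, and the value functions on $\cR_c$ and $\cR_a$ are
\begin{align*}
V_c&=B=\|\proj_\Omega(\CC)-\CC\|-R,\\
V_a&=M=\|\x^\dagger-\x_P\|-\tfrac1\gamma\|\x^\dagger-\x_E\|.
\end{align*}
\end{proposition}
\begin{proof}
Write $D=d(\x_E)$ and apply Proposition~\ref{prop:V}. If the evader follows $\uu_E^\star$, then almost everywhere
\[
\dot V\le0,\qquad \dot D\le-\frac{\gamma^2}{(1+\gamma)w}\le-\gamma\kappa .
\]
As $D\ge0$, we get $t_f<\infty$ and $V(\mbx(t_f))\le V(\mbx_0)$.

If the pursuer follows $\uu_P^\star$, put $\delta=\|\uu_E-\uu_E^\star\|$, so that $\Delta=\delta^2/2$. Then almost everywhere $\dot V=w\delta^2/2\ge0$ and
\begin{align*}
\dot D-\dot V&\le-\frac{\gamma^2}{(1+\gamma)w}+\gamma\delta-\frac{w\delta^2}{2}\\
&\le-\frac{\gamma^2}{w}\Big(\frac1{1+\gamma}-\frac12\Big)\le-\frac{\gamma^2\kappa}{2\lambda},
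\end{align*}
where the second step maximizes over $\delta$. As $D-V\ge0$, we get $t_f<\infty$ and $V(\mbx(t_f))\ge V(\mbx_0)$.

By \eqref{eq:terminal}, these two inequalities for $V(\mbx(t_f))$ are statement 1 when $V(\mbx_0)=B(\mbx_0)>0$, and statement 2 when $V(\mbx_0)=-\lambda M(\mbx_0)\le0$.
\end{proof}

\begin{remark}
The monotonicity of $V$ also shows that the barrier is semipermeable. The state cannot pass from $\cR_c$ to $\cR_a$ while the pursuer follows $\uu_P^\star$, nor from $\cR_a$ to $\cR_c$ while the evader follows $\uu_E^\star$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For one pursuer, one slower evader and a nonempty closed convex target, the solution of Lee and Bakolas follows from the identity \eqref{eq:id} and the resulting formula $\dot V=w\Delta$. The sign of $\Delta$ gives the winning sets and the saddle point inequalities. Its size gives termination: an evader who stays close to her optimal heading approaches the target, and one who departs from it raises $V$, which can never exceed her distance from the target. A natural next question is whether a similar estimate gives finite-time capture for Isaacs' method with several pursuers, where the value need not be differentiable.

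\end{document}
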